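# One active basis suffices for matroid membership and matroidal submodular flows

Claude

*Autonomous unpublished manuscript*

#### Abstract

Combinatorial algorithms for the matroid polytope maintain a convex combination of many active bases. We show that one basis is enough if it is updated at random: solve an ordinary flow problem on its exchange graph, then perform one exchange drawn from the flow. For a matroid of rank $\rho$ on $n$ elements, $O(\rho\log n)$ such rounds solve the membership problem exactly, with high probability. For a matroid represented over an arbitrary field and any real input vector, this takes $n^{1+o(1)}\rho^2$ arithmetic operations. The same strategy reduces minimum cost submodular flow with integer data to $O(\rho\log(NU))$ ordinary minimum cost flows, provided the submodular function is a modular function plus a positive integer combination of rank functions of matroids of rank at most $\rho$. Here $N$ is the size of the instance and $U$ bounds its numbers. The algorithms are Monte Carlo.

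Keywords: matroid polytope, active bases, submodular flows, linear matroids.

## 1 Introduction

The membership problem asks whether a vector $g$ lies in the independence polytope of a matroid. More generally, it asks for a largest vector of that polytope below $g$. Cunningham [5] gave the first combinatorial strongly polynomial algorithm, and Narayanan [15] obtained $O(n^3\rho^2)$ independence tests. Frank and Miklós [8] treated the problem by push-relabel. Olariu [17] analysed a lowest level strategy in their framework, in which a Carathéodory reduction repeatedly brings the number of active bases back to $n$. He proposed submodular flows as the next problem to study.

The best general bounds now come from cutting plane methods. Ene and Nguyen [7] minimize a submodular function in strongly polynomial time with $O(n^2\log n)$ evaluations and $\tilde O(n^3)$ further operations. Lee, Sidford and Wong [13] have a similar, weakly polynomial bound for submodular flows. These methods compute about $n$ greedy bases. For a matrix with $\rho$ rows, computing each by fast elimination gives $\tilde O(n^2\rho^{\omega-1}+n^3)$ operations, where $\omega<2.38$ is the matrix multiplication exponent. The faster algorithms of Harvey [12] and Quanrud [18] need unit or small integer capacities, or are approximate.

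We reduce the number of active bases to one and obtain two results.

- **Membership (Theorem 2).** For a represented matroid and real $g$, an optimal vector and an optimal dual set are found with high probability in $n^{1+o(1)}\rho^2$ operations. Up to the factor $n^{o(1)}$, this is the cost of one ordinary Gaussian elimination. Compared with the cutting plane bound, the exponent drops from about $3.37$ to $3$ when $\rho=\Theta(n)$, and from $3$ to $2$ when $\rho=\sqrt n$.
- **Submodular flows (Theorem 3).** For integer data and a submodular function built from matroid rank functions, $O(\rho\log(NU))$ ordinary minimum cost flows give an exact optimal flow with high probability. The number of matroids, their sizes and their multiplicities enter this count only through the logarithm.

The closest earlier reduction to flows known to us is that of Axiotis et al. [2]. It minimizes sums of general submodular functions, and its number of flows is polynomial in the largest support.

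Several ingredients are borrowed. Narayanan [15] used the integrality of the rank function to pass from a rounded instance to the exact one. Alternating pivots with a problem on the zero pattern of a matrix resembles Murota's combinatorial relaxation [14]. Random exchanges that shrink a weight gap by a fixed factor appear in the analysis of randomized local search [16]. In our setting the weights are an unknown optimal dual solution, and the flow supplies an exchange that is good for them on average.

Let $M=(E,\mathcal I,r)$ be a matroid with $|E|=n$. Its independence and base polytopes are

$$I(r)=\{x\in\mathbb R_+^E:\ x(S)\le r(S)\ \ \forall S\subseteq E\},\qquad B(r)=\{x\in I(r):\ x(E)=r(E)\}.$$

We write $\chi_S$ for the characteristic vector of $S$. For a basis $B$ and $u\notin B$, let $C(B,u)$ be the circuit contained in $B+u$. An *exchange* of $B$ is a pair $(u,v)$ with $u\notin B$ and $v\in C(B,u)-u$, so that $B+u-v$ is a basis.

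A *plan* for $B$ gives each exchange a value $y_{uv}\ge0$, so that the values at any one element sum to at most $1$. Its *target* is

$$z=\chi_B+\sum_{(u,v)}y_{uv}(\chi_u-\chi_v).$$

Let $Q(B)$ be the set of all targets. A target need not lie in $B(r)$.

Fix an integer $\rho\ge1$ with $\rho\ge\min\{r(E),n-r(E)\}$. The values of a plan sum to at most $\rho$. A *random pivot* along $y$ performs the exchange $(u,v)$ with probability $y_{uv}/\rho$, and leaves $B$ unchanged with the remaining probability.

For $p\in\mathbb R^E$, let $h(p)$ be the maximum $p$-weight of a basis, and put

$$\Delta_p(B)=h(p)-p(B)\ge0 .$$

In particular $h(\chi_S)=r(S)$.

**Lemma 1.** *Let $B$ be a basis and $p\in\mathbb R^E$.*

*(a) $B(r)\subseteq Q(B)$.*

*(b) If $\Delta_p(B)=0$, then $p\cdot z\le h(p)$ for every $z\in Q(B)$.*

*(c) If $B'$ results from a random pivot along a plan with target $z$, then*

$$\mathbb E\,\Delta_p(B')=\Big(1-\frac1\rho\Big)\Delta_p(B)+\frac{h(p)-p\cdot z}{\rho}.$$

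*Proof.* (a) By Brualdi's theorem [4], for every basis $B''$ the exchanges of $B$ contain a perfect matching between $B''\setminus B$ and $B\setminus B''$. This matching is a plan with target $\chi_{B''}$, and $Q(B)$ is convex.

(b) As $B$ has maximum weight, $p(u)\le p(v)$ for every exchange $(u,v)$. Hence $p\cdot z\le p(B)=h(p)$.

(c) We have $\mathbb E\,\chi_{B'}=\chi_B+(z-\chi_B)/\rho$. Take the inner product with $p$. ∎

**Remark 1.** Both algorithms use the lemma in the same way. By (a), replacing $B(r)$ by $Q(B)$ gives a relaxation, which is a flow problem. Its optimum is at least as good as the true one, and this forces $p\cdot z\ge h(p)$ for an optimal dual vector $p$. By (c), the integer $\Delta_p(B)$ is then zero with high probability after few rounds. By (b), the relaxation has become exact. The algorithm never needs to know $p$.

## 2 Matroid polytope membership

Given $g\in\mathbb R_+^E$, we seek $x\in I(r)$ with $x\le g$ and $x(E)$ maximum. The vector $g$ belongs to $I(r)$ exactly when $x=g$. In this section $\rho=r(E)\ge1$.

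**Theorem 1.** (Edmonds, see [9].) *We have*

$$\max\{x(E):\ x\in I(r),\ x\le g\}=\min_{S\subseteq E}\,[\,r(S)+g(E\setminus S)\,].$$

*Every maximal vector $x\in I(r)$ with $x\le g$ attains this value.*

Number the elements $e_1,\dots,e_n$ and put $E_j=\{e_1,\dots,e_j\}$. Define

$$\nu_j=\max\{x(E_j):\ x\in I(r),\ x\le g\}.$$

Let $x^*$ be obtained from the zero vector by raising the coordinates in this order, each as far as the constraints allow. Apply Theorem 1 to the restriction of $M$ to $E_j$. It shows that $x^*(E_j)=\nu_j$, and it gives a set $S_j\subseteq E_j$ with

$$\nu_j=r(S_j)+g(E_j\setminus S_j).\tag{1}$$

Thus $x^*$ is optimal. The sets $S_1,\dots,S_n$ are fixed from now on and appear only in the analysis.

For a basis $B$, let $\mathcal N(B)$ be the network on $E\cup\{t\}$ with the following arcs:

- an arc $u\to v$ of infinite capacity for each exchange $(u,v)$;
- an arc $v\to t$ of capacity $1$ for each $v\in B$.

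It has $O(n\rho)$ arcs. Call $x\in\mathbb R_+^E$ *routable* if the supplies $x(e)$ can be sent to $t$ simultaneously.

For $X\subseteq E$, let $\Gamma(X)$ be the set of elements of $B$ reachable from $X$, including $X\cap B$. By the max-flow min-cut theorem, $x$ is routable if and only if

$$x(X)\le|\Gamma(X)|\qquad\text{for all }X\subseteq E.\tag{2}$$

The right side is monotone and submodular, so the routable vectors form a polymatroid. This polymatroid contains $I(r)$, because $\Gamma(X)$ spans $X$.

For $a\in\mathbb R_+^E$, let $\operatorname{gr}(B,a)$ be the routable vector below $a$ obtained by raising the coordinates greedily in the order $e_1,\dots,e_n$. As in any polymatroid, it maximizes all the sums $x(E_j)$ simultaneously among routable $x\le a$.

Fix a constant $c\ge1$ and set

$$\varepsilon=\tfrac12n^{-c-1},\qquad K=\lceil n/\varepsilon\rceil,\qquad T=\lceil\rho\ln(\rho/\varepsilon)\rceil .$$

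**Algorithm 1.** Membership with one active basis

1. Let $\tilde g(e)$ be $\min\{g(e),1\}$ rounded down to a multiple of $1/K$. Let $B$ be any basis.
2. Repeat $T$ times:
   - compute $\tilde x=\operatorname{gr}(B,\tilde g)$ and a flow routing it in $\mathcal N(B)$;
   - let $y$ be the values of this flow on the exchanges, and make a random pivot along $y$.
3. Compute $x=\operatorname{gr}(B,g)$, using the original vector $g$. Attach to $\mathcal N(B)$ a source with an arc of capacity $g(e)$ to each $e$, and let $S\subseteq E$ be the source side of a minimum cut. Return $x$ and $S$.

**Lemma 2.** *In every round $y$ is a plan, and its target $z$ satisfies $z(S_j)\ge r(S_j)-\varepsilon$ for all $j$.*

*Proof.* An element $u\notin B$ sends $\tilde x(u)\le1$, so $z(u)=\tilde x(u)$. An element $v\in B$ receives at most $1-\tilde x(v)$, so $z(v)\ge\tilde x(v)$. Hence $y$ is a plan and $z\ge\tilde x$.

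The vector $\min\{x^*,\tilde g\}$ lies in $I(r)$, so it is routable. Since $x^*\le\min\{g,1\}$, it differs from $x^*$ by at most $1/K$ in each coordinate. Therefore $\tilde x(E_j)\ge\nu_j-\varepsilon$. Using $\tilde x\le g$ and (1), we get

$$z(S_j)\ \ge\ \tilde x(E_j)-\tilde x(E_j\setminus S_j)\ \ge\ \nu_j-\varepsilon-g(E_j\setminus S_j)\ =\ r(S_j)-\varepsilon .\qquad∎$$

**Lemma 3.** *With probability at least $1-n^{-c}$, the last basis satisfies $|B\cap S_j|=r(S_j)$ for all $j$.*

*Proof.* Fix $j$, and let $D_k$ be the value of $r(S_j)-|B\cap S_j|$ after $k$ rounds. Lemma 1(c) with $p=\chi_{S_j}$ and Lemma 2 give

$$\mathbb E D_{k+1}\le(1-1/\rho)\,\mathbb E D_k+\varepsilon/\rho .$$

As $D_0\le\rho$, it follows that $\mathbb E D_T\le\rho e^{-T/\rho}+\varepsilon\le2\varepsilon$. The variable $D_T$ is a non-negative integer, so it is nonzero with probability at most $2\varepsilon$. Sum over the $n$ values of $j$. ∎

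**Lemma 4.** *If the last basis satisfies $|B\cap S_j|=r(S_j)$ for all $j$, then $x=x^*$ and $S$ attains the minimum in Theorem 1.*

*Proof.* The set $B\cap S_j$ spans $S_j$, so $\Gamma(S_j)=B\cap S_j$. By (2) and (1),

$$x(E_j)\le r(S_j)+g(E_j\setminus S_j)=\nu_j .$$

Since $x^*$ is routable, also $x(E_j)\ge\nu_j$. Thus $x$ and $x^*$ have the same prefix sums, and they are equal.

The minimum cut has capacity $x(E)=\nu_n$. No infinite arc leaves $S$, so $B\cap S$ spans $S$. The capacity of the cut is therefore

$$|B\cap S|+g(E\setminus S)=r(S)+g(E\setminus S).\qquad∎$$

**Lemma 5.** *Given $\mathcal N(B)$, step 3 takes $O(n\rho^2\log n)$ arithmetic operations and comparisons.*

*Proof.* Treat $e_1,\dots,e_n$ in order. From the current element, augment along shortest paths to $t$ until its supply is exhausted or $t$ is unreachable. A node that cannot reach $t$ never can later, since no later augmenting path enters the set of such nodes. So the flow is maximum for every prefix, and its supplies form $\operatorname{gr}(B,g)$.

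Use the standard implementation with distance labels and dynamic trees [1, 19]. The labels are lower bounds on distances to $t$. They remain valid when the source changes, as in parametric flow [10].

A simple residual path to $t$ alternates between $B$ and $E\setminus B$, so it has at most $2\rho+2$ arcs. Nodes with larger labels are discarded. Hence each node is relabelled $O(\rho)$ times, and each arc is scanned, linked and cut $O(\rho)$ times. Each augmentation saturates an arc or exhausts a supply. This gives $O(n\rho^2)$ tree operations, each of amortized cost $O(\log n)$. A final search finds the cut. ∎

For step 2 we use the following result [3]. A minimum cost flow on $m$ arcs, with integer capacities, demands and costs of absolute value at most $U$, can be computed deterministically in time $m^{1+o(1)}\log^2U$.

**Theorem 2.** *For every matroid of rank $\rho$ and every $g\in\mathbb R_+^E$, Algorithm 1 makes $O(\rho\log n)$ rounds. With probability at least $1-n^{-c}$ it returns optimal solutions of both problems in Theorem 1.*

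*If the matroid is given by a $\rho\times n$ matrix over any field, the algorithm uses $O(n\rho^2\log n)$ field operations and $n^{1+o(1)}\rho^2$ other operations, whatever the values of $g$.*

*Proof.* Correctness follows from Lemmas 3 and 4. Each $\tilde g(e)$ is found by a binary search with $O(\log n)$ comparisons.

Keep the matrix in the form where the columns of $B$ make an identity matrix. The exchanges are then the nonzero entries of the other columns. This form costs $O(n\rho^2)$ field operations initially and $O(n\rho)$ per pivot.

The vector $\operatorname{gr}(B,\tilde g)$ is the unique routable $x\le\tilde g$ maximizing

$$\sum_jx(E_j)=\sum_j(n+1-j)\,x(e_j).$$

After scaling by $K$, this is a minimum cost flow problem with $O(n\rho)$ arcs and polynomially bounded integer data. Each round therefore costs $(n\rho)^{1+o(1)}$. The pivot is chosen by drawing one integer from $\{1,\dots,K\rho\}$. Lemma 5 covers step 3. ∎

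**Remark 2.** As a membership test, the algorithm errs only on one side. If it returns $x\ne g$, then $r(S)+g(E\setminus S)=x(E)<g(E)$, so $S$ is a violated constraint.

**Remark 3.** Let $g\in B(r)$. By Lemma 1(a), every basis has a plan with target $g$. After $k$ random pivots along such plans,

$$\mathbb E\,\chi_{B_k}=g+(1-1/\rho)^k(\chi_{B_0}-g).$$

The distribution of the single basis thus plays the role of the convex combination that push-relabel algorithms store.

## 3 Submodular flows

Let $(V,A)$ be a digraph with $m\ge1$ arcs, capacities $\kappa\in\mathbb Z_+^A$ and costs $w\in\mathbb Z^A$. For $x\in\mathbb R^A$, let $\partial x(v)$ be the outflow at $v$ minus the inflow.

Let $M_1,\dots,M_q$ be matroids on nonempty, possibly overlapping sets $E^1,\dots,E^q\subseteq V$, with rank functions $r_i$. Given positive integers $\lambda_i$ and $b\in\mathbb Z^V$, put

$$f(S)=b(S)+\sum_i\lambda_i\,r_i(S\cap E^i).$$

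The base polytope of $f$ is $B(f)=b+\sum_i\lambda_iB(r_i)$. We consider the problem

$$\min\{w\cdot x:\ 0\le x\le\kappa,\ \partial x\in B(f)\},\tag{3}$$

and assume that it is feasible. We use three parameters:

- $N=|V|+m+\sum_i|E^i|$;
- an integer $U\ge2$ bounding the absolute values of $\kappa,w,b$ and the $\lambda_i$;
- an integer $\rho\ge1$ such that each $M_i$ has rank or corank at most $\rho$.

Two classical facts are needed (see [6, 9]).

**(F1)** The feasible region of (3) is an integral polytope.

**(F2)** If $x^*$ is optimal for an integer cost vector $d$, then there is $p\in\mathbb Z^V$ with $\|p\|_\infty\le|V|\,\|d\|_\infty$ such that

$$d\cdot x+p\cdot\partial x\ \ge\ d\cdot x^*+p\cdot\partial x^*\qquad\text{whenever }0\le x\le\kappa,\tag{4}$$

$$p\cdot\partial x^*=\max\{p\cdot\zeta:\ \zeta\in B(f)\}.\tag{5}$$

The bound on $p$ holds because, up to sign, it can be taken as a vector of shortest path lengths in the auxiliary graph of $x^*$.

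Given one basis $B_i$ of each matroid, the *relaxation* of (3) replaces the condition $\partial x\in B(f)$ by

$$\partial x\in b+\sum_i\lambda_iQ(B_i).$$

It is an ordinary flow problem, built as follows. Give the nodes the supplies $b+\sum_i\lambda_i\chi_{B_i}$. For each $i$, add a copy $e_i$ of every $e\in E^i$, together with these arcs, all of cost $0$ and capacity $\lambda_i$:

- $v\to v_i$ for $v\in B_i$;
- $u_i\to u$ for $u\in E^i\setminus B_i$;
- $v_i\to u_i$ for each exchange $(u,v)$ of $B_i$.

The flows on the last kind of arc, divided by $\lambda_i$, are precisely the plans for $B_i$. The network has $O(m+\rho\sum_i|E^i|)$ arcs.

Fix a constant $c\ge1$, and put $\delta=N^{-c}$ and $W=\lceil2mU/\delta\rceil$.

**Algorithm 2.** One active basis for each matroid

1. Choose $\xi\in\{1,\dots,W\}^A$ uniformly at random, and set $d=(mUW+1)\,w+\xi$. Choose arbitrary bases $B_i$.
2. Repeat $T$ times: solve the relaxation with costs $d$, and make a random pivot in every $B_i$ along its plan.
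3. Solve the relaxation once more, and return its flow on $A$.

The value of $T$ is fixed in the proof of Theorem 3. Step 1 is the usual isolation of an optimum.

**Lemma 6.** *With probability at least $1-\delta/2$, problem (3) with costs $d$ has a unique optimum $x^*$. This flow is integral and optimal for $w$.*

*Proof.* Fix an arc $a$ and all coordinates of $\xi$ except $\xi_a$. By (F1), the optimal value is a concave piecewise linear function of $\xi_a$ with slopes in $\{0,\dots,U\}$. It has at most $U$ breakpoints, and two optima can differ on $a$ only at a breakpoint. The optimum therefore fails to be unique with probability at most $mU/W\le\delta/2$.

A unique optimum is a vertex, hence integral. Since $0\le\xi\cdot x\le mUW$ for all feasible $x$, it is also optimal for $w$. ∎

Condition on this event. For $a\in A$ and $s\in\{-1,1\}$, put

$$d^{a,s}=Ud+s\chi_a .$$

Every integral feasible $x\ne x^*$ satisfies $d\cdot(x-x^*)\ge1$ and $|x_a-x_a^*|\le U$. Hence $x^*$ is optimal for each $d^{a,s}$. Let $p^{a,s}$ be the vector given by (F2), and let $p$ be the sum of these $2m$ vectors.

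Write $h_i$ for the function $h$ of $M_i$, and define

$$\Phi=\sum_i\lambda_i\Delta_p(B_i).$$

This is a non-negative integer.

**Lemma 7.** *Each round multiplies the expectation of $\Phi$ by at most $1-1/\rho$.*

*Proof.* Let $\hat x$ be the computed optimum of the relaxation. Write $\partial\hat x=b+\sum_i\lambda_iz_i$, where $z_i$ is the target of the $i$th plan. By Lemma 1(a), $x^*$ is feasible for the relaxation, so $d\cdot\hat x\le d\cdot x^*$.

Summing (4) over all pairs $(a,s)$ gives

$$2mU\,d\cdot\hat x+p\cdot\partial\hat x\ \ge\ 2mU\,d\cdot x^*+p\cdot\partial x^*.$$

Therefore $p\cdot\partial\hat x\ge p\cdot\partial x^*$.

By (5), $\partial x^*$ maximizes every $p^{a,s}$ over $B(f)$, so it maximizes their sum $p$. Thus $p\cdot\partial x^*=p\cdot b+\sum_i\lambda_ih_i(p)$, and

$$\sum_i\lambda_i\,\big(h_i(p)-p\cdot z_i\big)\le0 .$$

Now apply Lemma 1(c) to each matroid, multiply by $\lambda_i$, and add. ∎

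**Lemma 8.** *If $\Phi=0$, then $x^*$ is the only optimal flow on $A$ in the relaxation.*

*Proof.* Put $\zeta=b+\sum_i\lambda_i\chi_{B_i}\in B(f)$. Then

$$0=\Phi=p\cdot(\partial x^*-\zeta)=\sum_{a,s}p^{a,s}\cdot(\partial x^*-\zeta).$$

Each term is non-negative by (5), so each vanishes. It follows that every $B_i$ has maximum $p^{a,s}$-weight, for all $(a,s)$.

Let $\hat x$ be optimal in the relaxation. Lemma 1(b) gives $p^{a,s}\cdot\partial\hat x\le p^{a,s}\cdot\partial x^*$. Together with (4), this yields

$$U\,d\cdot(\hat x-x^*)+s\,(\hat x_a-x_a^*)\ge0 .$$

The first term is at most zero. Taking both values of $s$, we conclude that $\hat x_a=x_a^*$ for every $a$. ∎

**Theorem 3.** *Suppose that (3) is feasible, with integer data and $f$ as above. With probability at least $1-N^{-c}$, Algorithm 2 finds an optimal integral flow using $O(\rho\log(NU))$ minimum cost flow computations. Each is on a network with $O(m+\rho\sum_i|E^i|)$ arcs and numbers of size $(NU)^{O(1)}$. Between two computations, each matroid undergoes at most one pivot.*

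*Proof.* By (F2), $\|p\|_\infty\le2m|V|(U\|d\|_\infty+1)$. Two bases of one matroid differ in at most $2\rho$ elements. So initially $\Phi\le\Phi_0$, where

$$\Phi_0=4qU\rho\,m|V|\,(U\|d\|_\infty+1)=(NU)^{O(1)};$$

here we may assume $\rho\le N$.

Take $T=\lceil\rho\ln(2\Phi_0/\delta)\rceil$. By Lemma 7, the final value of $\Phi$ has expectation at most $\delta/2$. Being a non-negative integer, it is zero with probability at least $1-\delta/2$. Lemmas 6 and 8 finish the proof. ∎

**Corollary 1.** *Let two matroids on $n$ elements be given by matrices with at most $\rho$ rows. Let $g\in\mathbb Z_+^E$, $w\in\mathbb Z^E$ and the positive integer $k$ be bounded by $U$ in absolute value. An optimal integral solution of*

$$\max\{w\cdot x:\ x\le g,\ x\in kI(r_1)\cap kI(r_2)\}$$

*can be found with high probability in $n^{1+o(1)}\rho^2\log^3(nU)$ operations.*

*Proof.* Take two copies $E',E''$ of $E$ and a further node $o$. For each $e$, add an arc $e'\to e''$ of capacity $g(e)$ and cost $-w(e)$. Also add arcs $e'\to o$ and $o\to e''$ of capacity $k$ and cost $0$.

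Require the boundary to lie in $kB(r_1)$ on $E'$, to lie in $-kB(r_2)$ on $E''$, and to equal $k(r_2(E)-r_1(E))$ at $o$. A non-negative vector lies in $kI(r_i)$ exactly when it is dominated by a vector of $kB(r_i)$. So this feasible flow problem is equivalent to the stated one.

It has the form (3), because $-B(r_2)=B(r_2^*)-\chi_E$, where the dual matroid has corank at most $\rho$. The exchanges of the dual are those of the second matroid, reversed. Each pivot therefore costs $O(n\rho)$ field operations, and each network has $O(n\rho)$ arcs. Apply Theorem 3 and [3]. ∎

## 4 Conclusion

A single random basis can replace the active bases, the level function and the Carathéodory reductions of [8, 17]. For represented matroids this brings exact membership down to $n^{1+o(1)}\rho^2$ operations. The strategy extends to minimum cost submodular flows whose bounds are built from matroid rank functions.

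The results have limits. They improve running times for represented matroids and the number of flow computations, not the known bounds on oracle calls. The algorithms return an optimal vector but no convex decomposition certifying it, and Theorem 3 does not cover arbitrary submodular functions. For $\rho=\Theta(n)$ the running time is still cubic. We do not know whether many exchanges can be drawn from one flow without biasing the expectation in Lemma 1(c).

### References

[1] Ahuja, R. K., Orlin, J. B., Distance-directed augmenting path algorithms for maximum flow and parametric maximum flow problems, Naval Research Logistics 38, 1991.

[2] Axiotis, K., Karczmarz, A., Mukherjee, A., Sankowski, P., Vladu, A., Decomposable submodular function minimization via maximum flow, ICML, 2021.

[3] van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A., A deterministic almost-linear time algorithm for minimum-cost flow, FOCS, 2023.

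[4] Brualdi, R. A., Comments on bases in dependence structures, Bull. Austral. Math. Soc. 1, 1969.

[5] Cunningham, W. H., Testing membership in matroid polyhedra, J. Combin. Theory Ser. B 36, 1984.

[6] Edmonds, J., Giles, R., A min-max relation for submodular functions on graphs, Annals of Discrete Mathematics 1, 1977.

[7] Ene, A., Nguyen, H. L., A faster strongly polynomial time algorithm for submodular function minimization, arXiv:2610.25403, 2026.

[8] Frank, A., Miklós, Z., Simple push-relabel algorithms for matroids and submodular flows, Japan J. Industrial and Applied Mathematics 29, 2012.

[9] Fujishige, S., Submodular Functions and Optimization, 2nd edition, Elsevier, 2005.

[10] Gallo, G., Grigoriadis, M. D., Tarjan, R. E., A fast parametric maximum flow algorithm and applications, SIAM J. Computing 18, 1989.

[11] Oxley, J. G., Matroid Theory, Oxford University Press, 1992.

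[12] Harvey, N. J. A., Algebraic algorithms for matching and matroid problems, SIAM J. Computing 39, 2009.

[13] Lee, Y. T., Sidford, A., Wong, S. C., A faster cutting plane method and its implications for combinatorial and convex optimization, FOCS, 2015.

[14] Murota, K., Computing the degree of determinants via combinatorial relaxation, SIAM J. Computing 24, 1995.

[15] Narayanan, H., A rounding technique for the polymatroid membership problem, Linear Algebra and its Applications 221, 1995.

[16] Neumann, F., Wegener, I., Randomized local search, evolutionary algorithms, and the minimum spanning tree problem, Theoretical Computer Science 378, 2007.

[17] Olariu, E. F., A new strategy for push-relabel algorithm framework for matroid optimization, TR 13-01, University "Alexandru Ioan Cuza" of Iaşi, 2013.

[18] Quanrud, K., Faster exact and approximation algorithms for packing and covering matroids via push-relabel, arXiv:2303.01478, 2023.

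[19] Sleator, D. D., Tarjan, R. E., A data structure for dynamic trees, J. Computer and System Sciences 26, 1983.
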